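\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{EXAMPLE}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\QED}{\ $\mathcal{QED}$.\bigskip}
\allowdisplaybreaks

\begin{document}

\title{Exact lag conditions for max-correlations\\ under strong mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest of the first $k_n$ centered sample autocorrelations of a second order stationary sequence, or of least squares residuals, where $k_n\to\infty$ and $k_n\le n-1$. Tails are at most of order $\exp\{-cz^r\}$, and the $\alpha$-mixing coefficients are $O(m^{-1}(\ln m)^{-b})$ with $\kappa:=b-4/r>1$. We prove that the Gaussian approximation with the exact covariance matrix holds for every process in this class if and only if $\ln(k_n)\ln(n/k_n)=o((\ln n)^{\kappa})$. Necessity is shown by constructing a strictly stationary white noise. If $\kappa>2$ then every $k_n$ is admissible, which removes the restriction $k_n=o(n^{1/9}(\ln n)^{1/3})$ imposed by Hill (2025) under much faster mixing. If $\kappa\le2$ then admissibility is not monotone: $k_n=\lfloor n^{\theta}\rfloor$ is inadmissible for each $\theta\in(0,1)$, yet $k_n=n-1$ is admissible. We also show that Bartlett's covariance, which is pivotal under the white noise hypothesis, may be used if $\kappa>2$ or $k_n\ge n^{1/2+\eta}$ for some $\eta>0$, and can fail if $\kappa\le2$ and $k_n\le n^{1/2-\eta}$.
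\end{abstract}

\section{Introduction}

This article determines how many lags may enter a max-correlation statistic when the data are strongly mixing. Let $\hat\rho_n(h)$ be the lag $h$ sample autocorrelation of an observed sequence or of regression residuals, let $\rho(h)$ be its population value, and put
\[
\mathcal T_n:=\sqrt n\max_{1\le h\le k_n}|\hat\rho_n(h)-\rho(h)|,\qquad k_n\to\infty,\quad k_n\le n-1 .
\]
Under the white noise hypothesis this is the test statistic of Hill and Motegi (2020). We ask when its law may be replaced by that of a Gaussian maximum.

Hill (2025, Theorem 3.3) gives such an approximation as an application of his max-laws of large numbers. He assumes tails of order $\exp\{-cz^r\}$ and $\alpha$-mixing coefficients of order $\exp\{-cm^{a}\}$, and requires $k_n=o(n^{1/9}(\ln n)^{1/3})$. Under physical dependence his Theorem 3.4 allows any $k_n=o(n)$. His Remark 3.2 traces the difference to the vector of $k_n$ lagged products, whose mixing coefficients do not begin to decay until displacement $k_n$.

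We find exactly how far the mixing result can be improved. Keep the tail condition, with $r=\infty$ for bounded data, and assume only
\[
\alpha(m)=O\big(m^{-1}(\ln m)^{-b}\big),\qquad \kappa:=b-4/r>1 .
\]
On this scale $\kappa>1$ is the condition of Doukhan, Massart and Rio (1994) for a central limit theorem at a single lag. By Theorems \ref{thm:exact} and \ref{thm:lower}.a, the approximation with the exact covariance matrix holds throughout this class \emph{if and only if}
\begin{equation}\label{crit}
\ln(k_n)\,\ln(n/k_n)=o\big((\ln n)^{\kappa}\big).
\end{equation}
Hence there is no restriction on $k_n$ when $\kappa>2$, and in particular when $\alpha(m)=O(m^{-a})$ for some $a>1$. When $\kappa\le2$ one may use few lags or nearly all of them, while every power $n^\theta$ with $0<\theta<1$ is excluded.

The example behind necessity explains the form of (\ref{crit}). It is a white noise with rare sinusoidal episodes. An episode inflates the variance only at lags shorter than itself, and episodes longer than $\sqrt n$ are absent from a typical sample. There are of the order of $\ln(n/k_n)$ dyadic lengths between $k_n\vee\sqrt n$ and $n$. Each can add $(\ln n)^{-\kappa}$ to the variances without affecting the statistic, and a Gaussian maximum reacts to a variance error of order $1/\ln k_n$.

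We also treat the approximation based on Bartlett's covariance formula, which needs no bootstrap under the white noise hypothesis. It is valid for all $k_n$ if $\kappa>2$. If $\kappa\le2$ it is valid for $k_n\ge n^{1/2+\eta}$ and can fail for $k_n\le n^{1/2-\eta}$, where $\eta>0$ (Theorems \ref{thm:bart} and \ref{thm:lower}.b). Table \ref{tab} collects the results.

Hill and Motegi (2020) allow near epoch dependence, but do not identify a rate for $k_n$. Gumbel limits for maxima of sample autocovariances are due to Jirak (2011) for linear processes, and to Xiao and Wu (2014) under physical dependence with $k_n=O(n^\theta)$, $\theta<1$. Those two papers need only finitely many moments, but use a representation in iid innovations that we do not assume. For general random vectors see Chang, Chen and Wu (2024) under mixing or physical dependence, and arXiv:2612.26982 under physical dependence. A theorem for mixing vectors, applied to lagged products, meets the obstacle that Hill describes. We know of no earlier mixing result that covers all lags, and of no earlier necessary and sufficient condition on $k_n$ under mixing.

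The main difficulty is that coefficients as large as $m^{-1}(\ln m)^{-b}$ permit no union bound over lags, and $\alpha$-mixing offers no coupling free of the dimension. Our main tool is a bound on the forecast of a block of lagged products, uniform over all lags (Lemma \ref{lm:pred}). It combines the Hilbert space covariance inequality of Dehling and Philipp (1982) with a dyadic martingale decomposition as in Peligrad, Utev and Wu (2007). We then apply Lindeberg's method to the smooth maximum, whose derivative bounds are familiar from Chernozhukov, Chetverikov and Kato (2013). An integration by parts from spin glass theory (see Chatterjee, 2014) avoids the usual loss of a factor $\ln k_n$. Related gains under non-degeneracy appear in Fang and Koike (2021) and Fang, Koike, Liu and Zhao (2023). Rare long episodes are a classical source of counterexamples under mixing, cf.\ Doukhan, Massart and Rio (1994).

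Section \ref{sec:max} contains the assumptions and maximal inequalities, Section \ref{sec:gauss} the Gaussian approximations, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:con} concludes. All proofs are in the Appendix.
\medskip

We write $k=k_n$, $L=\ln k$ and $\lambda=\ln n$, and take $n$ large. For a vector or matrix, $|z|$ is the largest absolute entry, and $|z|_{\cH}=\max_{h\in\cH}|z(h)|$. We put $\|U\|_q=(\E|U|^q)^{1/q}$. Intervals consist of integers, and \emph{dyadic} means a power of two. $d_K$ is the Kolmogorov distance. The constants $c,K>0$, and those implied by $\lesssim$, may change from line to line but do not depend on $n$ or $k$.

\section{Maximal inequalities for lagged products}\label{sec:max}

\subsection{Assumptions}

Let $y_t=\phi_0'x_{t-1}+\epsilon_t$, $t=1,\dots,n$, where $x_t$ has fixed dimension $k_x\ge0$. Let $\hat\phi_n$ be the least squares estimator and $\hat\epsilon_t$ the residual, with $\hat\epsilon_t=\epsilon_t$ if $k_x=0$. Define
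\[
\hat\gamma_n(h):=\frac1n\sum_{t=h+1}^n\hat\epsilon_t\hat\epsilon_{t-h},\quad
\hat\rho_n(h):=\frac{\hat\gamma_n(h)}{\hat\gamma_n(0)},\quad
\gamma(h):=\E\epsilon_t\epsilon_{t-h},\quad \rho(h):=\frac{\gamma(h)}{\gamma(0)} .
\]
Put $v_t=(\epsilon_t,x_t')'$ and $\mathcal F_s=\sigma(v_t:t\le s)$, and write $\E_s$ for expectation given $\mathcal F_s$. Let $\alpha(m)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $s$, $A\in\mathcal F_s$ and $B\in\sigma(v_t:t\ge s+m)$.

\begin{assumption}[data generating process]\label{as}\ \\
a. $\{v_t\}$ has zero mean and is second order stationary, $\gamma(0)>0$, $\E\epsilon_tx_{t-1}=0$, and $\E x_tx_t'$ is positive definite.\\
b. $\sup_t\PP(|v_t|>z)\le K\exp\{-cz^r\}$ for all $z>0$ and some $r>0$. We allow $r=\infty$, meaning $|v_t|\le K$.\\
c. $\alpha(m)\le Km^{-1}(\ln m)^{-b}$ for $m\ge2$, where $\kappa:=b-4/r>1$.
\end{assumption}

In Sections \ref{sec:max} and \ref{sec:gauss} we normalize $\gamma(0)=1$. Two known inequalities are used repeatedly. First, if $U\in\mathbb R^N$ is a function of $\{v_t:t\ge s+m\}$ and $|U|\le T$, then
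\begin{equation}\label{DP}
\|\E_sU-\E U\|_1\lesssim T\sqrt N\,\alpha(m).
\end{equation}
Indeed, the left side equals $\E\langle e,U\rangle-\langle\E e,\E U\rangle$ for an $\mathcal F_s$-measurable signed coordinate vector $e$. Such a covariance is at most an absolute constant times $\alpha(m)$ times the essential suprema of the two Euclidean norms (Dehling and Philipp, 1982; this is Grothendieck's inequality applied to the scalar covariance bound). Second, martingale differences $D_i\in\mathbb R^N$ with $N\le n^2$ satisfy
\begin{equation}\label{Nem}
\Big\|\sum_iD_i\Big\|_2^2\lesssim\lambda\sum_i\|D_i\|_2^2 ,
\end{equation}
by the $2$-smoothness of $\ell_q$ with $q=2\lambda$ (see Pinelis, 1994).

\subsection{Forecast bounds and a max-LLN}

Truncate $\epsilon_t$ at $(K\lambda)^{1/r}$ with $K$ large, and recenter. No truncation is needed if $r=\infty$. This gives zero mean variables $X_t$ with $\|X_t-\epsilon_t\|_4\lesssim n^{-10}$ and
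\[
|X_t|\le M,\qquad 1\le M\lesssim\lambda^{1/r},\qquad\text{hence}\qquad M^4\lambda^{-b}\lesssim\lambda^{-\kappa}.
\]
Set $X_t=0$ for $t\notin[1,n]$. For an interval $I=(s,s']\subset(0,n]$ define vectors in $\mathbb R^k$ by
\[
Y_t(h):=X_tX_{t-h}-\E X_tX_{t-h},\qquad S_I:=\sum_{t\in I}Y_t,\qquad \hat S_I:=\E_sS_I .
\]

\begin{lemma}\label{lm:pred}
Let Assumption \ref{as} hold, and let $J\subset(0,n]$ be an interval of length at most $w\le2n$.\\
a. $\|S_J\|_2\lesssim M^2\lambda^3\sqrt w$.\\
b. If $\min J>s+3w$, then $|\E_sS_J|\le\zeta+\xi$ for $\mathcal F_s$-measurable $\zeta,\xi\ge0$ with
\[
\|\zeta\|_2\lesssim M^2\lambda^3w^{3/8},\qquad \xi\lesssim M^2w,\qquad \E\xi\lesssim M^2w\,\alpha(w).
\]
c. If $w\ge n^{1/4}$, then $\|\hat S_J\|_2^2\lesssim w\lambda^{-\kappa}$.
\end{lemma}

\begin{remark}
The term $\xi$ obeys the bound that holds for a single lag. The whole cost of maximizing over lags is in $\zeta$, which, up to logarithms, is smaller than $\sqrt w$ by a power of $w$.
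\end{remark}

In the next result each $X^{(i)}_t$ is either $X_t$, or a component of $x_t$ truncated in the same way and set to zero for $t\notin[0,n]$.

\begin{lemma}[max-LLN: lagged products]\label{lm:lln}
Let Assumption \ref{as} hold and put $c_0=10^{-5}$. Consider at most $n^2$ sums
\[
\sum_{t\in\mathbb Z}a_t(\Pi_t-\E\Pi_t),\qquad \Pi_t=X^{(1)}_{t-h_1}\cdots X^{(q)}_{t-h_q},\quad 1\le q\le4,
\]
each with its own integers $h_i$ and constants $|a_t|\le1$. The largest of their absolute values has expectation $O(n^{1-c_0})$.
\end{lemma}

\section{Gaussian approximation}\label{sec:gauss}

\subsection{Comparison lemmas}

For $1\le h\le k$ define
\[
W_n(h):=\frac1{\gamma(0)\sqrt n}\sum_{t=h+1}^n\{\epsilon_t\epsilon_{t-h}-\gamma(h)\},
\]
and let $\Sigma_n$ be the covariance matrix of $W_n$. Bartlett's covariance matrix is
\[
\Sigma^B_n(h,h'):=\Big(1-\frac{h\vee h'}n\Big)\mathcal B(h-h'),\qquad \mathcal B(j):=\sum_{i\in\mathbb Z}\rho(i)\rho(i+j).
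\]
It is positive semidefinite, being the entrywise product of two such matrices. Let $G_n\sim N(0,\Sigma_n)$ and $G_n^B\sim N(0,\Sigma_n^B)$.

\begin{lemma}\label{lm:cov}
Under Assumption \ref{as}, $|\mathcal B(j)|\lesssim1/|j|$ and $\sup_{j\ne0}|\mathcal B(j)|<\mathcal B(0)$. Moreover, with $m=h\wedge h'$,
\[
|\Sigma_n(h,h')-\Sigma^B_n(h,h')|\lesssim(\ln 2m)^{-\kappa}\min\{\ln 2m,\ \ln(en/m)\}.
\]
\end{lemma}

Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For a nonempty set of lags $\cH\subset[1,k]$ and a constant $A\ge1$ put
\[
\vartheta:=A\sqrt L,\qquad f_\vartheta(z):=\ln\sum_{h\in\cH}\big(e^{\vartheta z(h)}+e^{-\vartheta z(h)}\big).
\]
A \emph{test function} is $F=\varphi((f-x)/\tau)$, where $f$ is $f_\vartheta$ or $f_{2\vartheta}-f_\vartheta$, $x\in\mathbb R$ and $\tau\ge1$. We write $U_n\approx U_n'$ on $\cH=\cH_n$ if, for every fixed $A$, $\E F(U_n)-\E F(U_n')\to0$ uniformly over test functions with $\tau=1$.

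\begin{lemma}\label{lm:smooth}
Let Assumption \ref{as} hold.\\
a. For fixed $A$, uniformly over $\cH$ and test functions, $|\E F(W_n)-\E F(G_n)|\lesssim L\lambda^{1-\kappa}/\tau+o(1)$.\\
b. If $\cH\subset[\sqrt n,k]$, then $W_n\approx G_n^B$ on $\cH$.
\end{lemma}

\begin{lemma}\label{lm:max}
Let $Z_n$ be centered Gaussian, with $c\le\Var Z_n(h)\le K$ and $\Var(Z_n(h)\pm Z_n(h'))\ge c$ for distinct $h,h'\in\cH$. If $U_n\approx Z_n$ on $\cH$, then $d_K(|U_n|_{\cH},|Z_n|_{\cH})\to0$. This applies when $U_n$ is centered Gaussian and its covariances on $\cH$ differ from those of $Z_n$ uniformly by $o(1/L)$.
\end{lemma}

\subsection{Main results}

Recall that $k_n\to\infty$ and $k_n\le n-1$. Put $\delta_n:=d_K(\mathcal T_n,|G_n|)$ and $\delta_n^B:=d_K(\mathcal T_n,|G^B_n|)$.

\begin{theorem}[exact covariance]\label{thm:exact}
Under Assumption \ref{as} and (\ref{crit}), $\delta_n\to0$. In particular $\delta_n\to0$ for every $\{k_n\}$ if $\kappa>2$, and for $k_n=n-1$ whenever $\kappa>1$.
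\end{theorem}

\begin{theorem}[Bartlett covariance]\label{thm:bart}
Under Assumption \ref{as}, $\delta_n^B\to0$ if $\kappa>2$, or if $k_n\ge n^{1/2+\eta}$ for some $\eta>0$.
\end{theorem}

\begin{remark}
The Gaussian array in Hill (2025) also carries first order corrections for estimating $\phi_0$ and $\gamma(0)$. These are of order $1/h$ at lag $h$, and the last step of our proof shows why they play no role once $k_n\to\infty$. They vanish identically in the examples of Section \ref{sec:lower}.
\end{remark}

\begin{example}[\textbf{A white noise test with all lags}]
Suppose $\rho(h)=0$ for all $h\ge1$, so that $\Sigma_n^B$ is diagonal. Take $k_n=n-1$, and for a level $q\in(0,1)$ let $c_n$ solve
\[
\prod_{h=1}^{n-1}\Big\{2\Phi\big(c_n/\sqrt{1-h/n}\big)-1\Big\}=1-q ,
\]
where $\Phi$ is the standard normal distribution function. Under Assumption \ref{as} alone, $\PP(\mathcal T_n>c_n)\to q$. No lag length or bandwidth has to be chosen.
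\end{example}

\section{Lower bounds}\label{sec:lower}

\subsection{White noise with sinusoidal episodes}

Fix $r\in(0,\infty]$ and $b$ with $\kappa=b-4/r>1$, and let $\cL\subset\{2,4,8,\dots\}$. Independently for each $s\in\mathbb Z$ and $\ell\in\cL$, declare the interval $[s,s+\ell)$ \emph{active} with probability
\[
q_\ell:=c_1\ell^{-2}(\ln\ell)^{-b},
\]
where $c_1>0$ is so small that $\sum_\ell\ell q_\ell\le1/4$, the sum being over all dyadic $\ell\ge2$. All intervals of length one are also active. Give every interval its own pair $(\omega,\psi)$, uniform on $[0,2\pi)^2$ and independent of everything else.

Assign each time $t$ to the longest active interval that contains it, with ties going to the latest start. This interval exists almost surely. If it is $[s,s+\ell)$, with pair $(\omega,\psi)$, set
\[
\epsilon^{\cL}_t:=\sqrt2\,(\ln e\ell)^{1/r}\cos\big(\omega(t-s)+\psi\big).
\]

\begin{lemma}\label{lm:ex}
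The following hold with constants that do not depend on $\cL$.\\
a. $\{\epsilon_t^{\cL}\}$ is a strictly stationary white noise with $1\le\gamma(0)\le K$. It satisfies Assumption \ref{as} with $k_x=0$, even with $\beta$-mixing coefficients in place of $\alpha(m)$.\\
b. For distinct $h,h'\le k$ we have $|\Sigma_n(h,h')|\lesssim1/(h\vee h')$ and
\[
\Sigma_n(h,h)\ge1-\frac hn-\frac Kh+\frac{c\,\mathcal E_n}L,\qquad\text{where }\ \mathcal E_n:=L\sum_{\ell\in\cL,\ 4k\le\ell\le n/2}(\ln\ell)^{-\kappa}.
\]
\end{lemma}

\subsection{Main result}

\begin{theorem}[necessity]\label{thm:lower}
Let $r\in(0,\infty]$, $\kappa=b-4/r>1$, $k_n\to\infty$ and $k_n\le n-1$.\\
a. If (\ref{crit}) fails, then $\limsup\delta_n>0$ for some process $\epsilon^{\cL}$. If $\ln(k_n)\ln(n/k_n)/(\ln n)^\kappa$ is unbounded, then $\cL$ can be chosen so that $\limsup\delta_n=1$.\\
b. If $\kappa\le2$ and $k_n\le n^{1/2-\eta}$ for some $\eta>0$, then $\limsup\delta^B_n>0$ for some process $\epsilon^{\cL}$. If also $\kappa<2$, then $\cL$ can be chosen so that the test with critical values from $|G_n^B|$, at any fixed level, rejects the true white noise hypothesis with probability tending to one along a subsequence.
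\end{theorem}

\begin{remark}
The set $\cL$ depends on $\{k_n\}$. The examples are bounded when $r=\infty$. By Lemma \ref{lm:ex}.a, neither strict stationarity nor $\beta$-mixing at the same rate would weaken (\ref{crit}).
\end{remark}

\begin{table}[h]
\centering
\caption{Validity over the whole class in Assumption \ref{as}}\label{tab}
\medskip
\begin{tabular}{lll}
\textbf{Covariance} & $1<\kappa\le2$ & $\kappa>2$\\ \hline\hline
exact & if and only if (\ref{crit}) holds & every $k_n$\\
Bartlett & yes if $k_n\ge n^{1/2+\eta}$; no if $k_n\le n^{1/2-\eta}$ & every $k_n$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

With tails of order $\exp\{-cz^r\}$, strong mixing restricts the number of lags only when the mixing rate is within one logarithm of the boundary for the central limit theorem. In that range (\ref{crit}) is the exact restriction. We have not settled the Bartlett approximation for $k_n=n^{1/2+o(1)}$ when $\kappa\le2$. Polynomial tails and bootstrap critical values are also not treated here.

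\appendix
\section{Appendix: technical proofs}

\noindent\textbf{Proof of Lemma \ref{lm:pred}.} Let $\cN(w)$ be the maximum of $\|S_I\|_2$ over intervals $I\subset(0,n]$ of length at most $w$.

\textbf{Step 1.} We prove (b) with the bound $\|\zeta\|_2\lesssim w^{-1/8}\cN(w)$. Let $a=\min J-1\ge s+3w$. If $h\ge2w$ and $t\in J$, then $X_{t-h}$ is $\mathcal F_{a-w}$-measurable. Hence
\[
\max_{h\ge2w}|\E_sS_J(h)|\le M\sum_{t\in J}\big(\E_s|\E_{a-w}X_t|+\E|\E_{a-w}X_t|\big).
\]
By (\ref{DP}) with $N=1$, the right side satisfies the bounds required of $\xi$.

The vector $U=(S_J(h))_{h<2w}$ has mean zero and is a function of $\{v_t:t\ge s+w\}$. Let $\bar U$ be $U$ with each entry clipped to $[-T,T]$, and let $e=(|U|-T)_+$. Then
\[
|\E_sU|\le|\E_s\bar U-\E\bar U|+2\E e+|\E_se-\E e| .
\]
Since $e$ is a scalar in $[0,2M^2w]$, the last term also satisfies the bounds required of $\xi$. The first term is at most $2T$, and by (\ref{DP}) its mean is $\lesssim T\sqrt w\,\alpha(w)\lesssim Tw^{-1/2}$. Its $\mathcal L_2$-norm is thus $\lesssim Tw^{-1/4}$. Finally $\E e\le\cN(w)^2/T$. Take $T=w^{1/8}\cN(w)$, and let $\zeta$ be the sum of the first two terms.

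\textbf{Step 2.} Now let $J=(s,s']$ have length at most $w$. Apart from its first three points, $J$ is covered by the sets $J\cap(s+3u,s+6u]$ with $u\le w$ dyadic. Each of these is a union of at most three intervals to which Step 1 applies with $u$ in place of $w$. Since $\|\xi\|_2\lesssim M^2u\,\alpha(u)^{1/2}$ at scale $u$,
\begin{equation}\label{hatS}
\|\hat S_J\|_2\lesssim M^2+\sum_{u\le w\ \mathrm{dyadic}}\big\{u^{-1/8}\cN(u)+M^2u\,\alpha(u)^{1/2}\big\}.
\end{equation}

\textbf{Step 3.} For dyadic $w$, let $\mathcal P_w(I)$ be the partition of an interval $I$ into consecutive intervals of length $w$, the last possibly shorter. Put
\[
R_w(I):=\sum_{J\in\mathcal P_w(I)}\hat S_J .
\]
We use three facts, here and below. The sum $S_I-R_w(I)$ is a martingale with differences $S_J-\hat S_J$, bounded by $4M^2w$. The sum $R_w(I)-R_{2w}(I)$ is a martingale with differences $\hat S_J-\E_s\hat S_J$, where $J$ is the second member of $\mathcal P_w(I)$ inside an interval $(s,s']\in\mathcal P_{2w}(I)$. And $R_w(I)=\hat S_I$ once $w$ is at least the length of $I$.

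Let $\Gamma=\max_w\cN(w)/\sqrt w<\infty$. By (\ref{hatS}), $\|\hat S_J\|_2\lesssim\Gamma w^{3/8}+M^2\sqrt w$. Take a dyadic $w_0\in[\lambda^5,2\lambda^5)$. Intervals shorter than $w_0$ contribute at most $2M^2\sqrt{w_0}$ to $\Gamma$. For longer intervals, telescope from $w_0$ upward and apply (\ref{Nem}) at each of the $O(\lambda)$ scales. This yields
\[
\Gamma\lesssim\sqrt\lambda\,\big(M^2\sqrt{w_0}+\Gamma w_0^{-1/8}+M^2\lambda\big)\lesssim M^2\lambda^3+\lambda^{-1/8}\Gamma .
\]
So $\Gamma\lesssim M^2\lambda^3$, proving (a) and (b). For $w\ge n^{1/4}$, the right side of (\ref{hatS}) is now $\lesssim M^2\sqrt w\,\lambda^{-b/2}$, proving (c).\QED

\noindent\textbf{Proof of Lemma \ref{lm:lln}.} We show by induction on $q$ that the expectation is at most $n^{1-7c_0+o(1)}$. Shift $t$ so that $0=h_1\le\dots\le h_q$. Let $m_j=n^{10^jc_0}$. One of the four ranges $(m_j,m_{j+1}]$, $0\le j\le3$, contains no $h_i$. We treat together all sums for which the first such $j$ is the same.

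Put $u=\lfloor m_j^{10}\rfloor\le n^{1/10}$. Write $\Pi_t=\Pi_t'\Pi_t''$, where $\Pi_t'$ contains the factors with $h_i\le m_j$. Then $\Pi_t''$ is $\mathcal F_{t-u}$-measurable, so
\[
\Pi_t=(\Pi_t-\E_{t-u}\Pi_t)+(\E_{t-u}\Pi_t'-\E\Pi_t')\Pi_t''+(\E\Pi_t')\Pi_t'' .
\]
Only $t\in[0,n]$ contribute. The first terms are martingale differences along each residue class modulo $u$, so by (\ref{Nem}) they contribute $\lesssim M^4\sqrt{\lambda nu}$. There are $O(m_j^3)$ possible forms of $\Pi'_t$. Summing over these and using (\ref{DP}) with $N=1$, the second terms contribute $\lesssim M^4nm_j^3/u\lesssim M^4n^{1-7c_0}$. Centering at most doubles this. After centering, the third terms either vanish or form a sum of the stated kind with fewer factors and with coefficients bounded by $M^4$.\QED

\noindent\textbf{Proof of Lemma \ref{lm:cov}.} Put $a(j)=(1+j)^{-1}(\ln(2+j))^{-\kappa}$. Let $U$ and $U'$ be products of components of $\{v_t\}$ with at most four factors in total, all times in $U'$ being at least $j$ later than all times in $U$. Truncating the factors at $(K\ln(2+j))^{1/r}$ and using the bounded covariance inequality gives
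\begin{equation}\label{covb}
|\Cov(U,U')|\lesssim a(j).
\end{equation}
Thus $\gamma$ is summable and $|\gamma(j)|\lesssim1/|j|$, whence $|\mathcal B(j)|\lesssim1/|j|$. The $\mathcal B(j)$ are the Fourier coefficients of a nonzero, nonnegative continuous function. So $|\mathcal B(j)|<\mathcal B(0)$ for $j\ne0$, and this is uniform because $\mathcal B(j)\to0$.

Consider $C=\Cov(\epsilon_t\epsilon_{t-h},\epsilon_{t'}\epsilon_{t'-h'})$ with $j=t-t'$. By symmetry let $j\ge0$. If $h\le j/2$, the two products are at least $j/2$ apart. Otherwise $\epsilon_t$ is at least $j/2$ after the other three factors. In both cases $|C|\lesssim a(j)$. If $j\le m/2$, then $\{t,t'\}$ lies at least $m/2$ after $\{t-h,t'-h'\}$, so
\[
C=\gamma(j)\gamma(j-h+h')+O(a(m)).
\]
The number of pairs $(t,t')\in(h,n]\times(h',n]$ with difference $j$ is $n-h\vee h'+O(|j|)$. Therefore
\[
|\Sigma_n(h,h')-\Sigma_n^B(h,h')|\lesssim m\,a(m)+\sum_{m/2<j\le n}a(j)+\frac1n,
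\]
which implies the claim.\QED

\noindent\textbf{Proof of Lemma \ref{lm:smooth}.} Truncation changes $W_n$ in $\|\cdot\|_2$, and $\Sigma_n$ entrywise, by $O(n^{-8})$. We may therefore take $W_n=n^{-1/2}S_{(0,n]}$.

The derivatives of $f_\vartheta$ are cumulants under the probability weights proportional to $e^{\pm\vartheta z(h)}$. Consequently the absolute entries of $\nabla^qF$ sum to $O(\vartheta^q/\tau)$ for $q=1,2,3$, and
\begin{equation}\label{third}
|\nabla^3F(z)[y,y,y]|\lesssim\vartheta^3\sum_{h\in\cH}\pi_h(z)|y(h)|^3,\qquad \pi_h(z+y)\le e^{4\vartheta|y|}\pi_h(z).
\end{equation}
Here $\pi_h$ is the total weight of lag $h$ at $\vartheta$ and at $2\vartheta$, so $\sum_h\pi_h=2$. By Gaussian interpolation, centered Gaussian vectors $Z,Z'$ with covariance matrices $\Sigma,\Sigma'$ satisfy
\begin{equation}\label{interp}
|\E F(Z)-\E F(Z')|\lesssim(\vartheta^2/\tau)\max_{h,h'\in\cH}|\Sigma(h,h')-\Sigma'(h,h')| .
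\end{equation}

Let $g$ be the largest dyadic number not exceeding $\sqrt{n/L}/M^2$, and $g_0$ the largest not exceeding $g\lambda^{-20-8/r}$. Let $I_i=(s_i,s_{i+1}]$, $1\le i\le p$, be the intervals of $\mathcal P_g((0,n])$. Define
\[
D_i:=n^{-1/2}(S_{I_i}-\hat S_{I_i}),\qquad V_i:=\E_{s_i}D_iD_i',\qquad \Sigma^*:=\sum_i\E V_i .
\]
The $D_i$ are martingale differences with $|D_i|\le4L^{-1/2}$.

\textbf{Step 1 (martingale approximation).} We have $W_n-\sum_iD_i=n^{-1/2}R_g$, where $R_w=R_w((0,n])$. Let $w\ge g$ be dyadic and let $J$ have length at most $w$. Apply Lemma \ref{lm:pred}.b to the covering of $J$ used for (\ref{hatS}). Collect in $\xi$ only the terms $\xi$ from scales $u\ge g_0$, and put everything else in $\zeta$. Then $|\hat S_J|\le\zeta+\xi$ with
\[
\|\zeta\|_2\lesssim M^2\lambda^3w^{3/8}+M^2\sqrt{g_0},\qquad \E\xi\lesssim M^2\lambda^{-b}\ln(2w/g_0).
\]
Split $\hat S_J$ into two vectors in the proportion $\zeta:\xi$. This splits $R_w-R_{2w}$ into two martingales. Use (\ref{Nem}) for the first and the triangle inequality for the second:
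\[
\|R_w-R_{2w}\|_1\lesssim\sqrt{\lambda n/w}\,\big(M^2\lambda^3w^{3/8}+M^2\sqrt{g_0}\big)+(n/w)M^2\lambda^{-b}\ln(2w/g_0).
\]
The final term $\hat S_{(0,n]}$ obeys the same bound with $n\le w<2n$. Summing over $w$,
\begin{equation}\label{mart}
\Big\|W_n-\sum_iD_i\Big\|_1\lesssim M^2\lambda^{7/2}g^{-1/8}+M^2\sqrt{\lambda g_0/g}+\sqrt L\,\lambda^{-\kappa}\ln\lambda=o(L^{-1/2}).
\end{equation}

\textbf{Step 2 (third moments).} Fix $I=I_i$ and $s=s_i$. Write $S_I-\hat S_I=U+U'$, where $U=S_I-R_{g_0}(I)$ and $U'=R_{g_0}(I)-R_g(I)$. Both are bounded by $4M^2g$.

By Azuma's inequality, $|U(h)|>M^2\lambda\sqrt{gg_0}$ has probability at most $2e^{-\lambda^2/32}$ given $\mathcal F_s$. By (\ref{Nem}) and Lemma \ref{lm:pred}.a, $\|U\|_2^2\lesssim M^4\lambda^7g$. Hence
\[
\E\max_h\E_s|U(h)|^3\lesssim M^6\lambda^8g\sqrt{gg_0}\lesssim M^2g^2\lambda^{-2}.
\]
The vector $U'$ is a sum of $O(\ln\lambda)$ martingales. By orthogonality in each coordinate,
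\[
\max_h\E_sU'(h)^2\lesssim\ln\lambda\sum_{g_0\le w<g}\ \sum_{J\in\mathcal P_w(I)}\E_s|\hat S_J|^2 .
\]
By Lemma \ref{lm:pred}.c the right side has mean $\lesssim g\lambda^{-\kappa}(\ln\lambda)^2$. Since $p\lesssim n/g$,
\begin{equation}\label{mom3}
\sum_i\E\max_h\E_{s_i}|D_i(h)|^3\lesssim\frac{M^2g}{\sqrt n}\big\{\lambda^{-2}+\lambda^{-\kappa}(\ln\lambda)^2\big\}=o(L^{-3/2}).
\end{equation}

\textbf{Step 3 (Lindeberg's method).} Let $d$ be dyadic and of order $n^{c_0/10}$. Matrices are now restricted to $\cH\times\cH$. Suppose random matrices $N_i$ satisfy
\begin{equation}\label{Ncond}
|N_i|\lesssim\frac{M^4d}p,\qquad \Big\|\sum_{i=i_1}^{i_2}N_i\Big\|_1\lesssim M^4d\,n^{-c_0}\quad\text{for all }i_1\le i_2 .
\end{equation}
Let $\Gamma_i\sim N(0,\E V_i)$ be independent of each other and of the data. We claim
\begin{equation}\label{Lind}
\Big|\E F(W_n)-\E F\Big(\sum_i\Gamma_i\Big)\Big|\lesssim\frac L\tau\sum_i\|V_i-\E V_i-N_i\|_1+o(1).
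\end{equation}
By (\ref{mart}) we may replace $W_n$ with $\sum_iD_i$. Put $Z_i=\sum_{j<i}D_j+\sum_{j>i}\Gamma_j$, and expand $F(Z_i+D_i)-F(Z_i+\Gamma_i)$ around $Z_i$. The first order terms have mean zero. Since $\vartheta|D_i|\le4A$, the remainders for the $D_i$ total $o(1)$ by (\ref{third}) and (\ref{mom3}). By Lemma \ref{lm:pred}.a, those for the $\Gamma_i$ total at most $n^{o(1)}p(g/n)^{3/2}=o(1)$.

The second order terms are $\frac12\sum_i\E\langle\nabla^2F(Z_i),V_i-\E V_i\rangle$. It remains to show that $\sum_i\E\langle\nabla^2F(Z_i),N_i\rangle\to0$. Divide the indices into $O(n^{c_0/2})$ runs, each of length at most $pn^{-c_0/2}$. If $i_1$ is the first index in the run of $i$, then (\ref{Nem}) and Lemma \ref{lm:pred}.a give $\|Z_i-Z_{i_1}\|_1\le n^{-c_0/4+o(1)}$. By the first bound in (\ref{Ncond}), replacing each $Z_i$ with $Z_{i_1}$ costs at most $d\,n^{-c_0/4+o(1)}$. By the second bound, what remains is at most $d\,n^{-c_0/2+o(1)}$. This proves (\ref{Lind}).

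\textbf{Step 4 (claim a).} Let $I=(s,s']$ be one of the $I_i$, or $(0,n]$. Let $Q_I$ be the sum of $S_JS_{J'}'$ over pairs $J,J'\in\mathcal P_d(I)$ that are equal or adjacent. Then $S_IS_I'-Q_I$ is the sum of $S_JS_{J'}'$ over dyadic $w\ge d$ and over pairs $J,J'\in\mathcal P_w(I)$ that are not adjacent but lie in adjacent intervals of $\mathcal P_{2w}(I)$. Each $J$ has at most three such partners.

In such a pair with $J$ first, the gap is at least $w$. Cut $J'$ into at most four intervals of length at most $w/4$, and condition on $\mathcal F_{\max J}$. Lemma \ref{lm:pred}.a,b gives
\[
\|\E_sS_JS_{J'}'\|_1\le\E\big[|S_J|\,|\E_{\max J}S_{J'}|\big]\lesssim M^4\lambda^6w^{7/8}+M^4w^2\alpha(w/4)\lesssim w\lambda^{-\kappa}.
\]
Summing over the pairs and the $O(\lambda)$ scales,
\begin{equation}\label{far}
\|\E_s(S_IS_I'-Q_I)\|_1\lesssim(s'-s)\lambda^{1-\kappa}.
\end{equation}
Take $N_i=n^{-1}(\E_{s_i}Q_{I_i}-\E Q_{I_i})$. We have $nV_i=\E_{s_i}S_{I_i}S_{I_i}'-\hat S_{I_i}\hat S_{I_i}'$ and $|Q_{(0,n]}-\sum_iQ_{I_i}|\lesssim pM^4d^2$. So (\ref{far}) and Lemma \ref{lm:pred}.c give
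\[
\sum_i\|V_i-\E V_i-N_i\|_1+|\Sigma^*-\Sigma_n|\lesssim\lambda^{1-\kappa}.
\]
Claim (a) follows from (\ref{Lind}) and (\ref{interp}) once (\ref{Ncond}) is checked. Its first bound holds because $|Q_{I_i}|\lesssim M^4gd$. For the second, (\ref{Nem}) shows that replacing $\E_{s_i}Q_{I_i}$ with $Q_{I_i}$ costs $\lesssim M^4d\sqrt{\lambda g/n}$. Then $\sum_{i=i_1}^{i_2}(Q_{I_i}-\E Q_{I_i})$ is a sum over $|j|<2d$ of centered sums of $Y_t(h)Y_{t-j}(h')$ over deterministic sets of $t$. After the products are expanded, Lemma \ref{lm:lln} bounds each of these by $O(M^2n^{1-c_0})$ in $\|\cdot\|_1$.

\textbf{Step 5 (claim b).} Let $h,h'\ge\sqrt n\ge g$ and $s=s_i$. For $t\in I_i$, both $X_{t-h}$ and $X_{t-h'}$ are $\mathcal F_s$-measurable. Hence
\[
nV_i(h,h')=\sum_{t,t'\in I_i}\Cov(X_t,X_{t'}\mid\mathcal F_s)\,X_{t-h}X_{t'-h'} .
\]
For $t\le t'$, applying (\ref{DP}) across the larger of the two gaps gives
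\[
\|\Cov(X_t,X_{t'}\mid\mathcal F_s)-\E X_tX_{t'}\|_1\lesssim M^2\alpha\big((t-s)\vee(t'-t)\big).
\]
So replacing the conditional covariances with $\E X_tX_{t'}$ changes $nV_i$ in $\|\cdot\|_1$ by $\lesssim M^4\sum_{m\le g}m\alpha(m)\lesssim g\lambda^{-\kappa}$. Take
\[
N_i(h,h')=\frac1n\sum_{t,t'\in I_i}(\E X_tX_{t'})\big(X_{t-h}X_{t'-h'}-\E X_{t-h}X_{t'-h'}\big).
\]
Then $\sum_i\|V_i-\E V_i-N_i\|_1\lesssim\lambda^{-\kappa}$. Since $|\E X_tX_{t'}|\lesssim M^2\alpha(|t-t'|)$ is summable, (\ref{Ncond}) follows from Lemma \ref{lm:lln} applied to each value of $t-t'$.

The number of pairs $(t,t')\in(h,n]\times(h',n]$ that have difference $j$ and lie in a common $I_i$ is $n-h\vee h'+O(p|j|)$. As $j\gamma(j)$ is bounded and $\gamma$ is summable,
\[
\Sigma^*(h,h')=\Sigma_n^B(h,h')+O(\lambda^{-\kappa}+p/n).
\]
Since $L\lambda^{-\kappa}\to0$, claim (b) follows from (\ref{Lind}) and (\ref{interp}).\QED

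\noindent\textbf{Proof of Lemma \ref{lm:max}.} List the variables $\pm Z_n(h)$, $h\in\cH$, as $Z_1,Z_2,\dots$. Put $\bar Z=|Z_n|_{\cH}$ and $\pi_i=e^{\vartheta Z_i}/\sum_je^{\vartheta Z_j}$. Constants in this proof do not depend on $A$. Gaussian integration by parts gives
\[
\sqrt L\gtrsim\E\sum_i\pi_iZ_i=\frac\vartheta2\,\E\sum_{i,j}\pi_i\pi_j\Var(Z_i-Z_j)\gtrsim\vartheta\,\E\Big(1-\sum_i\pi_i^2\Big).
\]
On the event $\Omega_0=\{f_\vartheta(Z_n)>\vartheta\bar Z+1\}$ we have $\max_i\pi_i<1/e$. Hence $\PP(\Omega_0)\lesssim1/A$. For every $z$,
\[
f_{2\vartheta}(z)-f_\vartheta(z)\le\vartheta|z|_{\cH}\le f_\vartheta(z),
\]
and off $\Omega_0$ both outer terms, evaluated at $Z_n$, are within $1$ of $\vartheta\bar Z$. The test functions $\varphi(f_\vartheta-x)$ and $\varphi(f_{2\vartheta}-f_\vartheta-x-1)$ therefore yield, uniformly in $x$,
\[
\big|\PP(\vartheta|U_n|_{\cH}>x)-\PP(\vartheta\bar Z>x)\big|\le\PP(|\vartheta\bar Z-x|\le2)+K/A+o(1).
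\]
For variances bounded below, Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that
\begin{equation}\label{Naz}
\sup_x\PP(|\bar Z-x|\le y)\lesssim y\sqrt L .
\end{equation}
So the distance is at most $K/A+o(1)$. Let $n\to\infty$ and then $A\to\infty$. The last assertion follows from (\ref{interp}).\QED

\noindent\textbf{Proof of Theorems \ref{thm:exact} and \ref{thm:bart}.} Steps 1--4 prove both theorems with $|W_n|$ in place of $\mathcal T_n$. We distinguish
\[
\text{Case I: } L\lambda^{1-\kappa}\to0,\qquad\qquad\text{Case II: } k\ge n^{1/2+\eta}.
\]
Case I holds if $\kappa>2$, and also if (\ref{crit}) holds and $k\le n^{3/4}$. By passing to subsequences, it suffices to treat these two cases.

\textbf{Step 1 (the relevant lags).} Put $\sigma^2=\mathcal B(0)\ge1$. By Lemma \ref{lm:cov} the variances of $G_n$ and $G_n^B$ are at most some $K_0\ge\sigma^2$. Let $\theta=\sigma^2/(4K_0)$. Define
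\[
\cC=[k^\theta,\,k\wedge(n/2)]\ \text{ in Case I},\qquad \cC=[\sqrt n,\,k\wedge(n/2)]\ \text{ in Case II}.
\]
On lags at least $k^\theta$ we have $\Sigma_n=\Sigma_n^B+o(1)$ uniformly. By Lemma \ref{lm:cov}, both Gaussian vectors therefore satisfy the conditions of Lemma \ref{lm:max} on $\cC$.

The set $\cC$ contains of the order of $k/L^3$ lags in $[k/(2L),k/L]$ that are at least $L^2$ apart. On these lags $G_n^B$ has variances $\sigma^2(1-O(1/L))$ and correlations $O(L^{-2})$. Compare with an equicorrelated vector by Slepian's inequality. With probability tending to one,
\begin{equation}\label{low}
\max_{k/(2L)\le h\le k/L}|G^B_n(h)|\ge\sigma\sqrt{2L-K\ln L},\qquad |G_n|_{\cC}\ge(1-o(1))\,\sigma\sqrt{2L}.
\end{equation}

Outside $\cC$ there are at most $k^\theta$ lags with variance up to $K_0$, and at most $k$ lags with variance up to $\sigma^2/2+o(1)$. In Case II there are also at most $\sqrt n\le k^{1/(1+2\eta)}$ lags with variance up to $\sigma^2+o(1)$. By a union bound there is a constant $y<\sqrt2\,\sigma$ such that both Gaussian maxima outside $\cC$ are at most $y\sqrt L$ with probability tending to one.

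The same holds for $W_n$ with any $y'\in(y,\sqrt2\,\sigma)$. To see this, apply Lemma \ref{lm:smooth}.a on the complement of $\cC$ with $\tau=L$ and $F=\varphi((f_\vartheta-Ay'L)/L)$. The error is $O(\lambda^{1-\kappa})+o(1)$. We have $F=1$ where the maximum exceeds $y'\sqrt L$. Where it is at most $y\sqrt L$ we have $f_\vartheta\le(Ay+2)L$, so $F=0$ provided $A(y'-y)\ge3$.

\textbf{Step 2 (Case I).} By Lemma \ref{lm:smooth}.a, $W_n\approx G_n$ on $\cC$. Lemma \ref{lm:max} and Step 1 give $d_K(|W_n|,|G_n|)\to0$. If $\kappa>2$, then $\Sigma_n-\Sigma_n^B=O(L^{1-\kappa})=o(1/L)$ on $\cC$, so also $d_K(|G_n|,|G_n^B|)\to0$.

\textbf{Step 3 (Case II, Bartlett covariance).} By Lemma \ref{lm:smooth}.b, $W_n\approx G_n^B$ on $\cC$. As in Step 2, $d_K(|W_n|,|G^B_n|)\to0$.

\textbf{Step 4 (Case II, exact covariance).} Assume (\ref{crit}), so that $L\lambda^{-\kappa}\ln(en/k)\to0$. By Step 2 we may suppose $\kappa\le2$. Put
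\[
\Delta=\lambda^{(\kappa-1)/2},\qquad \cC'=[ke^{-\Delta},\,k\wedge(n/2)]\subset\cC,\qquad z=\sigma\sqrt{2L-\Delta}.
\]
On $\cC'$, Lemma \ref{lm:cov} bounds $\Sigma_n-\Sigma_n^B$ by $K\lambda^{-\kappa}(\Delta+\ln(en/k))=o(1/L)$. Hence $d_K(|G_n|_{\cC'},|G_n^B|_{\cC'})\to0$. Since $\Delta/\ln L\to\infty$, (\ref{low}) shows that both of these maxima exceed $z$ with probability tending to one.

For $h\in\cC\setminus\cC'$, both variances are at most $\sigma^2(1+K\lambda^{-\kappa}\ln(en/h))$. Moreover $KL\lambda^{-\kappa}\ln(en/h)\le1+\frac14\ln(k/h)$ for large $n$. The probability that either vector exceeds $z$ in absolute value at such a lag is thus
\[
\lesssim\sum_{h<ke^{-\Delta}}k^{-1}e^{\Delta/2}(k/h)^{1/4}\lesssim e^{-\Delta/4}\to0 .
\]
Therefore $d_K(|G_n|,|G_n^B|)\to0$, and Step 3 applies.

\textbf{Step 5 (residuals and normalization).} By (\ref{covb}) and Chebyshev's inequality, $\hat\phi_n-\phi_0$ and $\hat\gamma_n(0)-1$ are $O_p(n^{-1/2})$. Uniformly in $h$,
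\[
\hat\gamma_n(h)=\frac1n\sum_{t=h+1}^n\epsilon_t\epsilon_{t-h}-(\hat\phi_n-\phi_0)'\frac1n\sum_{t=h+1}^n(x_{t-1}\epsilon_{t-h}+x_{t-h-1}\epsilon_t)+O_p(1/n).
\]
The last average has mean $O(1/h)$ by (\ref{covb}), and deviates from its mean by $O_p(n^{-c_0})$ uniformly in $h$ by Lemma \ref{lm:lln}. Also $|\gamma(h)|\lesssim1/h$ and $|W_n|=O_p(\sqrt L)$. Hence
\[
\big|\sqrt n(\hat\rho_n(h)-\rho(h))-W_n(h)\big|\le O_p(1)\,(h^{-1}+n^{-c_0})\quad\text{uniformly in }h\le k .
\]
Lags $h\le L^{3/4}$ contribute $O_p(L^{3/8})$ to both $\mathcal T_n$ and $|W_n|$, because the variances are bounded. But $|W_n|\ge\sqrt L$ with probability tending to one. So $\mathcal T_n=|W_n|+o_p(L^{-1/2})$. Step 1 and (\ref{Naz}) on $\cC$ complete the proof.\QED

\noindent\textbf{Proof of Lemma \ref{lm:ex}.} Write $\epsilon_t=\epsilon_t^{\cL}$.

\textbf{Claim (a).} Stationarity is clear. The interval assigned to $t$ has length at least $\ell$ with probability $\lesssim1/\ell$, which gives the tail bound and $1\le\gamma(0)\le K$.

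The variables $\{\epsilon_t:t\le0\}$ are functions of the intervals that start at or before $0$. Deleting those intervals leaves $\{\epsilon_t:t\ge m\}$ unchanged unless an active one reaches $m$. Therefore
\[
\beta(m)\lesssim\sum_{\ell\in\cL,\ \ell>m}\ell q_\ell\lesssim m^{-1}(\ln m)^{-b}.
\]

For $e_t=\sqrt2\cos(\omega t+\psi)$ all odd moments vanish, $\E e_te_{t'}=1\{t=t'\}$, and for $h,h'\ge1$,
\begin{equation}\label{four}
\E e_te_{t-h}e_{t'}e_{t'-h'}=\tfrac12\,1\{h=h'\}+\tfrac12\,1\{2(t-t')=h-h'\}.
\end{equation}
Given the set of active intervals, values assigned to different intervals are independent. Thus $\epsilon_t$ is a white noise.

\textbf{Claim (b).} Condition on the active intervals. The expectation of $\epsilon_t\epsilon_{t-h}\epsilon_{t'}\epsilon_{t'-h'}$ vanishes unless $(t,h)=(t',h')$ or all four times are assigned to one interval. If that interval has length $\ell$, the expectation is $(\ln e\ell)^{4/r}$ times (\ref{four}). In particular it is never negative.

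If $h\ne h'$, at most one $t'$ contributes for each $t$. So
\[
\Sigma_n(h,h')\lesssim\sum_{\ell\in\cL,\ \ell>h\vee h'}\ell q_\ell(\ln e\ell)^{4/r}\lesssim\frac1{h\vee h'} .
\]
If $h=h'$, the terms $t=t'$ contribute $1-h/n+O(1/h)$ by (\ref{covb}). Let $\ell\in\cL$ with $4k\le\ell\le n/2$. At least $n/2$ intervals of length $\ell$ lie in $[1,n]$. Each is active and keeps all its times with probability at least $q_\ell/2$, since another active interval at least as long meets it with probability at most $\sum_{\ell'\ge\ell}2\ell'q_{\ell'}\le1/2$. It then supplies at least $\ell^2/4$ pairs $t\ne t'$. Length $\ell$ thus adds $\gtrsim\ell^2q_\ell(\ln\ell)^{4/r}=c_1(\ln\ell)^{-\kappa}$ to $\Sigma_n(h,h)$.\QED

\noindent\textbf{Proof of Theorem \ref{thm:lower}.} We first record two facts. Removing from $\cL$ any set of lengths $\ell\ge\sqrt n$ changes the sample $\epsilon_1,\dots,\epsilon_n$ with probability at most
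\begin{equation}\label{absent}
\sum_{\ell\ge\sqrt n\ \mathrm{dyadic}}(n+\ell)q_\ell\lesssim\lambda^{-b}\to0 .
\end{equation}

Next, let $z_k$ solve $2(1-\Phi(z_k))=1/k$, and put $z_k(x)=z_k+x/\sqrt{2L}$ and $\Lambda(x)=\exp\{-e^{-x}\}$. Consider a subsequence along which $k/n=o(1/L)$ and $\mathcal E_n\ge E$ for a constant $E>0$. Let $\cH=[L^2,k]$. Then
\begin{equation}\label{shift}
\PP(|G_n^B|\le z_k(x))\to\Lambda(x),\qquad \limsup\PP(|G_n|_{\cH}\le z_k(x))\le\Lambda(x-cE).
\end{equation}
The first limit is the classical one, as $G_n^B$ has independent entries with variances $1-o(1/L)$. For the second, Lemma \ref{lm:ex}.b shows that on $\cH$ the vector $G_n$ has correlations $O(L^{-2})$ and, eventually, variances at least $1+cE/L$. By Lemma \ref{lm:max} its standardized maximum has the same Gumbel limit as in the independent case. Since $z_k\sim\sqrt{2L}$, multiplication by $(1+cE/L)^{1/2}$ shifts that limit by $cE$. The second bound holds even if $\cL$ varies with $n$.

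\textbf{Claim (a).} Restrict $n$ to a subsequence on which $L\ln(n/k)\lambda^{-\kappa}$ is bounded away from zero, and tends to infinity in the unbounded case. Then $\ln(n/k)\gtrsim\lambda^{\kappa-1}$, so $k/n=o(1/L)$. Let $\cL(n)$ be the set of dyadic numbers in $[4k\vee\sqrt n,\,n/2]$. For large $n$ it has $\gtrsim\ln(n/k)$ elements. So $\cL\supset\cL(n)$ implies $\mathcal E_n\gtrsim L\ln(n/k)\lambda^{-\kappa}$.

Choose $n_1<n_2<\cdots$ recursively. The finite set $\cL_i=\bigcup_{j<i}\cL(n_j)$ defines a bounded, finitely dependent white noise. Theorem \ref{thm:bart} applies to it with $\kappa>2$, so we can take $n_i$ so large that $\delta^B_{n_i}\le1/i$ for this process. Put $\cL=\bigcup_i\cL(n_i)$.

All lengths in $\cL\setminus\cL_i$ are at least $\sqrt{n_i}$, and $G_n^B$ has the same law for every white noise. By (\ref{absent}), $\delta^B_{n_i}\to0$ for $\epsilon^{\cL}$ as well. Now (\ref{shift}) gives
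\[
\liminf_i\delta_{n_i}\ge\sup_x\{\Lambda(x)-\Lambda(x-cE)\}>0
\]
for some $E>0$. In the unbounded case $E$ is arbitrary, so $\delta_{n_i}\to1$.

\textbf{Claim (b).} Let $m=\lfloor k^{1+\eta}\rfloor\le n^{1/2-\eta/2}$, and now let $\cL(n)$ be the set of dyadic numbers in $[4k,m]$. Any set of lengths containing $\cL(n)$ has $\mathcal E_n\gtrsim L^{2-\kappa}$. Choose $n_i$ with $k_{n_{i+1}}\ge n_i$, and put $\cL=\bigcup_i\cL(n_i)$.

Let $n=n_i$. By (\ref{absent}) we may replace $\cL$ with $\bigcup_{j\le i}\cL(n_j)$, whose elements are at most $m$. We take $W_n$ and $G_n$ to refer to this reduced process. For it, the vectors $Y_t$ are $2m$-dependent. Cut $(0,n]$ into alternating long and short blocks, of lengths $\lfloor n^{1/2-\eta/4}\rfloor$ and $2m$. The sums over blocks of the same kind are independent.

By (\ref{Nem}) and Lemma \ref{lm:pred}.a, the short blocks change $W_n$ in $\|\cdot\|_2$, and $\Sigma_n$ entrywise, by at most $n^{-\eta/8+o(1)}$. The normalized long block sums are bounded by $n^{-\eta/4+o(1)}$, and their squared $\|\cdot\|_2$-norms add up to at most $n^{o(1)}$. Replacing them one at a time with Gaussian vectors of the same covariance thus changes $\E F$ by at most $n^{-\eta/4+o(1)}$. Hence $W_n\approx G_n$ on $\cH$. Lemma \ref{lm:max} applies there, by Lemmas \ref{lm:cov} and \ref{lm:ex}.b.

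Finally $\mathcal T_n\ge(1+O_p(n^{-1/2}))|W_n|_{\cH}$. So (\ref{shift}) gives
\[
\limsup_i\PP(\mathcal T_{n_i}\le z_k(x))\le\Lambda(x-cE)
\]
for some $E>0$, and for every $E>0$ if $\kappa<2$. Both assertions follow on comparing with the first limit in (\ref{shift}).\QED

\end{document}
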